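# The critical period of DeltaGrad: When rapid retraining is exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeltaGrad retrains a model after a fraction $\delta$ of its data is deleted. It computes a true gradient once every $T_0$ steps and uses L-BFGS in between. We ask how large $T_0$ can be, and find a sharp threshold for smooth strongly convex losses, independent of the L-BFGS history size $m$. Below the threshold, DeltaGrad converges to the retrained model itself. Above it, the worst-case long-run root-mean-square error with $p$ parameters has order exactly $\delta\min\{1,\sqrt{p/m}\}$. We also show that the independence hypothesis behind the published $o(\delta)$ guarantee forces an error comparable to that of ignoring the deletion.

## 1 Introduction

A trained model often has to be updated because some of its training data is withdrawn. Repeating the whole training run is costly, so it is attractive to reuse the old one. The DeltaGrad algorithm of Wu, Dobriban and Davidson (2020) caches the original iterates and gradients. During retraining it evaluates the full gradient every $T_0$ steps, and otherwise corrects the cached gradient with an L-BFGS matrix. The resulting speed-up is about $T_0$.

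This leaves a basic question. How long can the period $T_0$ be, and does a longer L-BFGS history allow a longer period?

Standard quasi-Newton theory does not answer it, because DeltaGrad uses unusual secant pairs. They are differences between two trajectories at the same step, rather than between consecutive steps of one trajectory. If retraining succeeds, these differences converge to a single vector. Thus the more accurate the algorithm is, the less its history says about the Hessian.

We determine the outcome of this feedback. For $\mu$-strongly convex, $L$-smooth losses and learning rate $\eta$, it is decided by
$$\theta=\frac L\mu\Big(1-(1-\eta\mu)^{T_0}\Big).\tag{1}$$
If $\theta<2$, the error tends to zero geometrically. If $\theta>2$, the retrained model can repel the iterates. The error then grows until the stored pairs differ enough to reveal the missing curvature. We find the worst-case size of this error up to constants.

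### 1.1 Related work

Wu et al. (2020) state an $o(\delta)$ error bound for DeltaGrad, with a limiting error of order $\delta^2$ in their appendix. They assume that the stored parameter differences are strongly independent. Proposition 1 shows that this hypothesis is incompatible with the conclusion whenever the deletion moves the minimizer by order $\delta$. FedRecover (Cao et al., 2023) carries the construction to federated learning, and its analysis assumes a bound on the L-BFGS error. We know of no earlier threshold, exactness result or lower bound for this construction.

Other deletion methods use true second derivatives. One Newton step has error $O(\delta^2)$ (Guo et al., 2020; Sekhari et al., 2021). Shang et al. (2026) study repeated Newton updates, and Qiao et al. (2025) propagate Hessian-vector products along the training path. If only the new minimizer is wanted, warm-started gradient descent also converges to it (Neel et al., 2021).

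We use several classical facts about BFGS. Its projection form and the Frobenius potential go back to Broyden, Dennis and Moré (1973). Preservation of matrix bounds is due to Fletcher (1970); see Rodomanov and Nesterov (2022, Lemma 2.1). The two-loop recursion is from Nocedal (1980). Berahas, Curtis and Zhou (2022) show that a pair overwrites a parallel predecessor. Gao, Mokhtari and Koppel (2023) obtain memory-dependent rates when the directions are chosen greedily.

Some ideas have relatives in other fields. Products of projections also govern forgetting in continual regression (Evron et al., 2022). Our trapping argument resembles self-stabilization at the edge of stability (Damian et al., 2023). Our use of Jensen's formula to charge a cost to each unstable mode is analogous to the Bode sensitivity integral (Freudenberg and Looze, 1985).

**Contributions.**

1. **Exactness.** For $\theta<2$, DeltaGrad has zero limiting error, with no independence hypothesis (Theorem 1).
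2. **The value of memory.** For $\theta>2$, we prove matching upper and lower bounds in $\delta$, $p$ and $m$ (Theorem 2).
3. **Persistent error.** For $\theta>2$, a fixed two-dimensional quadratic problem has error of order $\delta$ forever (Theorem 3).
4. **SGD and applications.** We give a minibatch bound, consequences for private deletion, and a safeguard that makes every period stable.

## 2 Algorithms

### 2.1 Setup

Let $F=\frac1n\sum_{i=1}^nF_i$ be a loss on $\mathbb R^p$. A set $R$ of $r\ge1$ samples is removed. Put
$$\delta=\frac rn,\qquad F_R=\frac1r\sum_{i\in R}F_i,\qquad F^U=\frac{F-\delta F_R}{1-\delta}.$$
Gradient descent (GD) from $w_0$ with learning rate $\eta$ produces $w_t$ on $F$ and $w_t^U$ on $F^U$. The two minimizers are $w^*$ and $w^{U*}$. We write $v^*=w^{U*}-w^*$ and $H=\nabla^2F(w^*)$.

### 2.2 The DeltaGrad algorithm

The parameters are a burn-in $j_0\ge1$, a period $T_0$ and a history size $m$. The iterates $w^I_t$ start at $w_0$. Full gradients are evaluated at the *checkpoints*, which are $t_k=k$ for $k\le j_0$ and $t_k=j_0+(k-j_0)T_0$ afterwards. Checkpoint $k$ supplies the pair
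$$s_k=w^I_{t_k}-w_{t_k},\qquad y_k=\nabla F(w^I_{t_k})-\nabla F(w_{t_k}).$$
The matrix $B_k$ is obtained from $\sigma_kI$, where $\sigma_k=s_k^\top y_k/\|s_k\|^2$, by applying
$$B\leftarrow B-\frac{Bs_js_j^\top B}{s_j^\top Bs_j}+\frac{y_jy_j^\top}{s_j^\top y_j},\qquad j=k-m+1,\dots,k.\tag{2}$$
Indices with $j<0$ or $s_j=0$ are skipped, and $\sigma_k=\mu$ if $s_k=0$. For $t_k\le t<t_{k+1}$, the update is
$$w^I_{t+1}=w^I_t-\frac{\eta}{1-\delta}\Big[\nabla F(w_t)+B_k(w^I_t-w_t)-\delta\nabla F_R(w^I_t)\Big].\tag{3}$$
Since $B_ks_k=y_k$, this is a true GD step on $F^U$ when $t=t_k$. So (3) is Algorithm 1 of Wu et al., with the scaling of their L-BFGS routine.

### 2.3 Convergence rate for strongly convex objectives

**Assumption 1 (Strong convexity and smoothness).** Each $F_i$ is $C^2$, and $\mu I\preceq\nabla^2F_i\preceq LI$ with $0<\mu<L$. We write $\kappa=L/\mu$.

**Assumption 2 (Bounded initial gradients).** $\|\nabla F_i(w_0)\|\le c_2$ for all $i$.

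**Assumption 3 (Lipschitz Hessians).** Each $\nabla^2F_i$ is $c_0$-Lipschitz.

**Assumption 4 (Learning rate).** $\eta\le2/(L+\Lambda)$, where $\Lambda=L\min\{m+1,\kappa\}$.

The last condition is stronger than the usual one for GD, because $\|B_k\|$ can exceed $L$. Only our upper bounds need it.

An *instance* is a choice of losses, $R$ and $w_0$ satisfying Assumptions 1–3. Positive constants $c,C$ and $\rho<1$ depend only on $\mu,L,c_0,c_2,\eta,T_0,j_0$. The constants $c_m,C_m,\delta_0$ may also depend on $m$. None depends on $p,n,r$ or the instance.

#### 2.3.1 Results

We begin with the hypothesis that we have dropped. *Strong independence* with constant $c_1$ says that the smallest singular value of $[s_{k-m+1},\dots,s_k]$ is at least $c_1$ times its largest column norm.

**Proposition 1 (Independence forces error).** Let Assumption 1 hold, with $\eta\le2/(L+\mu)$ and $2\le m\le p$. If strong independence holds for all large $k$, then
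$$\limsup_{t\to\infty}\|w^I_t-w^U_t\|\ge\frac{c_1}{\sqrt2+c_1}\|w^{U*}-w^*\|.$$

*Proof.* Call the left side $E$. Then $\limsup_k\|s_k-v^*\|\le E$. Applying the matrix to $(0,\dots,0,-1,1)^\top$ gives $\|s_k-s_{k-1}\|\ge\sqrt2c_1\|s_k\|$. Hence $2E\ge\sqrt2c_1(\|v^*\|-E)$. ∎

The published argument adapts one for the symmetric rank-one update (Conn et al., 1991). On quadratics that update preserves earlier secant equations, whereas BFGS in general does not. Our first theorem shows that a stronger conclusion nevertheless holds for short periods.

**Theorem 1 (Exactness below the threshold).** Let Assumptions 1–4 hold, and let $\theta<2$. If $\delta\le\delta_0$, then for all $t$,
$$\|w^I_t-w^U_t\|\le C_m\,\delta\,\rho^t.$$
In particular, $w_t^I\to w^{U*}$.

For longer periods we measure the error over one turnover of the history:
$$\mathrm{Err}_k=\Big(\frac1{mT_0}\sum_{t=t_k}^{t_{k+m}-1}\|w^I_t-w^U_t\|^2\Big)^{1/2}.$$

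**Theorem 2 (Error above the threshold).** Let Assumption 4 hold, and let $\theta>2$, $p\ge2$ and $\delta\le\delta_0$. With suprema over all instances having the given $p,n,r$,
$$c\,\delta\min\Big\{1,\sqrt{\frac pm}\Big\}\le\limsup_{k\to\infty}\,\sup\mathrm{Err}_k\le C\,\delta\min\Big\{1,\sqrt{\frac pm}\Big\},$$
and
$$c\,\delta\le\limsup_{t\to\infty}\,\sup\|w^I_t-w^U_t\|\le C\,\delta.$$
The lower bounds use quadratic losses and hold for every $\eta<2/(L+\mu)$.

Ignoring the deletion also gives error $O(\delta)$. So above the threshold, the history must be much longer than the number of parameters to improve on that order on average. No history size improves the worst case at a single step.

The worst instance in Theorem 2 may depend on the time. For fixed $m$, one instance suffices.

**Theorem 3 (Persistent error).** Let $\eta<2/(L+\mu)$ and $\theta>2$. For every $m$ and every $\delta\le\delta_0$, there is a quadratic instance in $\mathbb R^2$ with
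$$\liminf_{k\to\infty}\|w^I_{t_k}-w^U_{t_k}\|\ge c_m\delta.$$
For $m=2$, it satisfies strong independence for all large $k$, with a constant independent of $\delta$.

The proofs are in the Appendix. To see where (1) comes from, define
$$\phi(\lambda)=\eta\sum_{i=0}^{T_0-1}(1-\eta\lambda)^i,\qquad\text{so that}\qquad\theta=L\phi(\mu).$$
Suppose $v^*$ is a direction of curvature $\mu$. At the retrained model every stored difference equals $v^*$, so $B_k=\mu I$ for every $m$. A whole period then acts as one gradient step of length $\phi(\mu)$. This step is unstable at curvature $L$ exactly when $\theta>2$.

### 2.4 Complexity analysis

If $\kappa\le2$, every period has $\theta<2$. If $\kappa>2$, the condition is $T_0<T^*$, where
$$T^*=\frac{\log(1-2/\kappa)}{\log(1-\eta\mu)},\qquad \frac{2}{\eta L}\le T^*\le\frac{2}{\eta(L-2\mu)}.$$
For ill-conditioned losses, the largest speed-up compatible with worst-case error $o(\delta)$ is therefore about $2/(\eta L)$. This is also the factor by which the learning rate of GD could have been increased. In this sense, DeltaGrad recovers the cost of a conservative learning rate and no more.

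The bound on $T^*$ also shows that $\theta<2$ implies Assumption 4 whenever $\kappa\ge4$ and $T_0\ge2(m+2)$.

## 3 Extension to SGD

At step $t$, draw $b$ indices independently and uniformly, and use the same batch in all three runs. Let $F^t$ be the batch loss, $\delta_t$ the removed fraction of the batch, and $F^t_R$ the average loss of its removed members. These replace $F,\delta,F_R$ in the updates and in $y_k$. The quantities $w^*,w^{U*},H$ still refer to the whole dataset.

**Theorem 4 (SGD bound).** Let Assumptions 1–4 hold, and let $\theta<2$. Fix a horizon $T$ and $\beta\in(0,1)$, and put $\lambda=\log(10pT/\beta)$. If $\delta\le\delta_0$ and $b\delta\ge C_m\lambda$, then with probability at least $1-\beta$,
$$\|w^I_t-w^U_t\|\le C_m\delta\rho^t+C\sqrt{\frac{\delta\lambda}{b}}\qquad\text{for all }t\le T.$$

Wu et al. state the rate $o(\delta+b^{-1/4})$. Their explicit limiting bound has order $\delta^2+b^{-1/2}$, up to logarithms. In the range of Theorem 4, the first term disappears and the second gains a factor $\sqrt\delta$.

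Their MNIST experiments found that larger batches reduced the error for $T_0=5$, but not for $T_0=10$ or $20$. This is consistent with a critical period, although we have not tested that explanation.

## 4 Applications

### 4.1 Privacy related data deletion

Suppose independent Laplace noise of scale $z$ is added to each coordinate of $w^I_T$ and $w^U_T$. The largest log-likelihood ratio between the two outputs is $\|w^I_T-w^U_T\|_1/z$.

For $\theta<2$, Theorem 1 makes this ratio at most $\varepsilon$ with $z=C_m\sqrt p\,\delta\rho^T/\varepsilon$. The required noise vanishes as training continues. For $\theta>2$, the instance of Theorem 3 needs $z\ge c_m\delta/\varepsilon$ at every late checkpoint. Noise calibrated to an error of order $\delta^2$ then gives a privacy loss of order $\varepsilon/\delta$.

### 4.2 Long periods

Replace $\sigma_k$ by $\max\{\sigma_k,L/2\}$, in the spirit of the initialization $LI$ of Rodomanov and Nesterov (2022). Then Theorems 1 and 4 hold for every $T_0$. Indeed, their proof uses $\theta<2$ only to bound $L\phi(\sigma_k)$, and now
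$$L\phi(\sigma_k)\le L\phi(L/2)=2\big(1-(1-\eta L/2)^{T_0}\big)<2.$$
This restores exactness. We do not claim that it gives a faster rate per gradient evaluation.

## 5 Conclusion

DeltaGrad has an explicit critical period. Below it, the algorithm is asymptotically exact. Above it, the worst-case root-mean-square error has order $\delta\min\{1,\sqrt{p/m}\}$. We leave open the boundary case $\theta=2$, upper bounds for learning rates beyond Assumption 4, and the sharp dependence of the constants on $\kappa$ and $\theta-2$.

## References

- Berahas, A. S., Curtis, F. E. and Zhou, B. (2022). Limited-memory BFGS with displacement aggregation. *Math. Program.* arXiv:1903.03471.
- Broyden, C. G., Dennis, J. E. and Moré, J. J. (1973). On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.* 12.
- Cao, X., Jia, J., Zhang, Z. and Gong, N. Z. (2023). FedRecover: Recovering from poisoning attacks in federated learning using historical information. *IEEE S&P.* arXiv:2210.10936.
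- Conn, A. R., Gould, N. I. M. and Toint, P. L. (1991). Convergence of quasi-Newton matrices generated by the symmetric rank one update. *Math. Program.* 50.
- Damian, A., Nichani, E. and Lee, J. D. (2023). Self-stabilization: The implicit bias of gradient descent at the edge of stability. *ICLR.*
- Evron, I., Moroshko, E., Ward, R., Srebro, N. and Soudry, D. (2022). How catastrophic can catastrophic forgetting be in linear regression? *COLT.*
- Fletcher, R. (1970). A new approach to variable metric algorithms. *Comput. J.* 13.
- Freudenberg, J. S. and Looze, D. P. (1985). Right half plane poles and zeros and design tradeoffs in feedback systems. *IEEE Trans. Automat. Control* 30.
- Gao, Z., Mokhtari, A. and Koppel, A. (2023). Limited-memory greedy quasi-Newton method with non-asymptotic superlinear convergence rate. arXiv:2306.15444.
- Guo, C., Goldstein, T., Hannun, A. and van der Maaten, L. (2020). Certified data removal from machine learning models. *ICML.*
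- Neel, S., Roth, A. and Sharifi-Malvajerdi, S. (2021). Descent-to-delete: Gradient-based methods for machine unlearning. *ALT.*
- Nocedal, J. (1980). Updating quasi-Newton matrices with limited storage. *Math. Comp.* 35.
- Qiao, X., Zhang, M., Tang, M. and Wei, E. (2025). Hessian-free online certified unlearning. *ICLR.* arXiv:2404.01712.
- Rodomanov, A. and Nesterov, Y. (2022). Rates of superlinear convergence for classical quasi-Newton methods. *Math. Program.* arXiv:2003.09174.
- Sekhari, A., Acharya, J., Kamath, G. and Suresh, A. T. (2021). Remember what you want to forget: Algorithms for machine unlearning. *NeurIPS.*
- Shang, C., Zou, H., Zhu, B. and Maleki, A. (2026). Error accumulation in second-order sequential machine unlearning. arXiv:2611.03445.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Wu, Y., Dobriban, E. and Davidson, S. B. (2020). DeltaGrad: Rapid retraining of machine learning models. *ICML.* arXiv:2006.14755.

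# Appendix

## A Mathematical details

Write $\|x\|_H=\|H^{1/2}x\|$, and use the same symbol for the induced operator norm. Put
$$\rho_1=1-\eta\mu,\qquad v_t=w^I_t-w_t,\qquad u_t=w^U_t-w_t,\qquad e_k=s_k-v^*.$$

### A.1 Quasi-Newton preliminaries

Let $\hat B_k$ be built by (2) from $\sigma_kI$ and the pairs $(s_j,Hs_j)$. In this subsection the vectors $s_j$ are arbitrary. We assume that $\mu I\preceq H\preceq L'I$ and $\sigma_k\in[\mu,L']$ for some $L'\le L$.

**Lemma 1 (Pairs from one Hessian).**

(a) $(\sigma_k/L')H\preceq\hat B_k\preceq(\sigma_k/\mu)H$, and $\|\hat B_k\|\le\Lambda$.

(b) For every $i$ and every $m'\le m$,
$$\sum_{k=i}^{i+m'-1}\|(\hat B_k-H)s_{k+1}\|^2\le Cp\max_{i<j\le i+m'}\|s_j\|^2.$$

(c) For every vector $x$, we have $(\hat B_k-\sigma_kI)x=\sum_j(\alpha_jH+\beta_jI)s_j$. The sum is over the stored pairs, and $|\alpha_j|+|\beta_j|\le C\|x\|/\|s_j\|$.

*Proof.* The inverse form of (2) is
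$$B^{-1}\leftarrow V_j^\top B^{-1}V_j+\frac{s_js_j^\top}{s_j^\top y_j},\qquad V_j=I-\frac{y_js_j^\top}{s_j^\top y_j}.\tag{4}$$
Here $y_j=Hs_j$. Let $P_j$ be the orthogonal projection onto the complement of $\tilde s_j=H^{1/2}s_j$, with $P_j=I$ for skipped indices. Then $H^{-1/2}V_jH^{1/2}=P_j$. For $W=H^{1/2}B^{-1}H^{1/2}$, equation (4) reads $W-I\leftarrow P_j(W-I)P_j$. Hence
$$W_k:=H^{1/2}\hat B_k^{-1}H^{1/2}=I+\Pi_k^\top(H/\sigma_k-I)\Pi_k,\qquad\Pi_k=P_{k-m+1}\cdots P_k.$$

(a) Since $\|\Pi_k\|\le1$, the spectrum of $W_k$ lies in $[\mu/\sigma_k,L'/\sigma_k]$. This gives the matrix inequalities and $\|\hat B_k\|\le\kappa L$. Each update (2) raises the largest eigenvalue by at most $\|y_j\|^2/s_j^\top y_j\le L$. So also $\|\hat B_k\|\le(m+1)L$.

(b) We have $\hat B_k-H=\hat B_kH^{-1/2}(I-W_k)H^{1/2}$. For $i\le k<i+m$, the product $\Pi_k$ ends with $G_k=P_i\cdots P_k$. Therefore
$$\|(\hat B_k-H)s_{k+1}\|^2\le C\|G_k\tilde s_{k+1}\|^2=C\|\tilde s_{k+1}\|^2\big(\|G_k\|_F^2-\|G_{k+1}\|_F^2\big).$$
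The differences are nonnegative and sum to at most $p$.

(c) This is the two-loop recursion. Let $B_{(j)}$ be the matrix after pair $j$ is processed. Put $g_k=\hat B_kx$ and
$$\alpha_j=\frac{s_j^\top g_j}{s_j^\top y_j},\qquad g_{j-1}=V_jg_j=g_j-\alpha_jy_j,\qquad\alpha_j'=\frac{y_j^\top B_{(j-1)}^{-1}g_{j-1}}{s_j^\top y_j}.$$
By (4), $B_{(j)}^{-1}g_j=B_{(j-1)}^{-1}g_{j-1}+(\alpha_j-\alpha'_j)s_j$. Summing over $j$ gives the identity, with $\beta_j=\sigma_k(\alpha'_j-\alpha_j)$. The bounds follow from $\|H^{-1/2}g_{j-1}\|\le\|H^{-1/2}g_j\|$ and from (a), which also applies to each $B_{(j)}$. ∎

**Lemma 2 (Pairs from nearby Hessians).** Suppose each stored pair has $y_j=H_js_j$ with $\mu I\preceq H_j\preceq LI$. Then $\|B_k\|\le(m+1)L$ and $\|B_k-\hat B_k\|\le C_m\max_j\|H_j-H\|$.

*Proof.* The first bound follows as in Lemma 1(a). Rescale the pairs so that $\|s_j\|=1$. Then $s_j^\top y_j\ge\mu$ and $\|y_j\|\le L$. So (4) is bounded and Lipschitz in $(B^{-1},y_j)$ on bounded sets, with constants independent of $p$. After $m$ updates, $\|B_k^{-1}-\hat B_k^{-1}\|\le C_m\max_j\|H_j-H\|$. Multiply by $B_k$ on the left and $\hat B_k$ on the right. ∎

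The next lemma identifies the threshold for every history.

**Lemma 3 (One period).** Write $B=\hat B_k$ and $\sigma=\sigma_k$. If $\eta\sigma<1$ and $\eta(\sigma+\|B\|)\le2$, then
$$\|I-\phi(B)H\|_H\le\max\{1-c,\;L'\phi(\sigma)-1\}.$$

*Proof.* We bound the spectrum of $H^{1/2}\phi(B)H^{1/2}$. It is at least $c$, because $\phi$ is positive on $[0,2/\eta-\mu]$. For the upper bound, put $\psi=1/\phi$. We claim that
$$\psi(\lambda)\ge\psi(\sigma)+\psi'(\sigma)(\lambda-\sigma)\qquad\text{for }0\le\lambda\le2/\eta-\sigma.\tag{5}$$

Set $x=1-\eta\lambda$ and $x_0=1-\eta\sigma\in(0,1)$. Then $\eta\psi=1-x+Q(x)$, where $Q(x)=x^{T_0}/\sum_{i<T_0}x^i$. We must show that $Q$ lies above its tangent at $x_0$ throughout $[-x_0,1]$.

For $0<x\le1$, let $J$ take the value $i\in\{1,\dots,T_0\}$ with probability proportional to $x^{-i}$. Then $\mathbb EJ\ge(T_0+1)/2$ and $\mathbb E[J(J+1)]\le(T_0+1)\mathbb EJ$. Differentiating $Q=1/\sum_{i=1}^{T_0}x^{-i}$ gives
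$$xQ'=Q\,\mathbb EJ,\qquad x^2Q''=Q\big(2(\mathbb EJ)^2-\mathbb E[J(J+1)]\big)\ge0.$$
So $Q$ is convex on $[0,1]$, and the claim holds there.

Now let $x=-u$ with $0<u\le x_0$. At $-u$, convexity puts the tangent at $x_0$ below the tangent at $u$. The value of the latter is $Q(u)-2uQ'(u)\le-T_0Q(u)$. It remains to check that $Q(-u)\ge-T_0Q(u)$. For even $T_0$ the left side is positive. For odd $T_0$ the inequality is equivalent to
$$\sum_{i<T_0}(u^i+u^{T_0-i})\le T_0(1+u^{T_0}),$$
which holds term by term. This proves (5).

Write the right side of (5) as $\alpha+\beta\lambda$. We have $\beta\ge0$ because $\phi'(\sigma)\le0$. Also $\alpha=\psi(\sigma)^2(\lambda\phi)'(\sigma)\ge0$, because $\lambda\phi(\lambda)=1-(1-\eta\lambda)^{T_0}$. By Lemma 1(a),
$$\psi(B)\succeq\alpha I+\beta B\succeq(\alpha+\beta\sigma)H/L'=\psi(\sigma)H/L'.$$
Inverting gives $H^{1/2}\phi(B)H^{1/2}\preceq L'\phi(\sigma)I$. ∎

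### A.2 Upper bounds

Assumptions 1–4 are in force, so $\eta L<1$. We treat GD and SGD together. For GD, put $F^t=F$, $F^t_R=F_R$, $\delta_t=\delta$ and $\chi=0$. For SGD, put $\chi=\sqrt{\lambda/(b\delta)}$ and consider only times up to $T$. Let $\omega_t=\rho_1^t+\chi$.

#### A.2.1 Proof preliminaries

Define
$$Y_t(v)=\nabla F^t(w_t+v)-\nabla F^t(w_t),\qquad Z_t(v)=\delta_t\big[\nabla F_R^t(w_t+v)-\nabla F^t(w_t)\big].$$
Subtracting the cached update from the other two gives
$$u_{t+1}=u_t-\frac{\eta}{1-\delta_t}\big[Y_t(u_t)-Z_t(u_t)\big],\qquad v_{t+1}=v_t-\frac{\eta}{1-\delta_t}\big[B_kv_t-Z_t(v_t)\big].\tag{6}$$

Since $\|w_0-w^*\|\le c_2/\mu$, we have $\|\nabla F_i(w^*)\|\le C$. For $\delta\le1/2$, it follows that $\|v^*\|\le\|\nabla F^U(w^*)\|/\mu\le C\delta$. Put $y^*=\nabla F(w^{U*})=\delta\nabla F_R(w^{U*})$, so that $\|y^*\|\le C\delta$.

**Lemma 4 (Local estimates).** Let $\delta,\chi\le c$. The following hold for all steps, with probability at least $1-\beta$ in the case of SGD.

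(a) $Y_t(v)-Y_t(v')=\bar H(v-v')$, where $\mu I\preceq\bar H\preceq LI$ and $\|\bar H-H\|\le C(\omega_t+\|v\|+\|v'\|)$.

(b) $\delta_t\le2\delta$, and $Z_t$ is $2L\delta$-Lipschitz.

(c) $\|Y_t(v^*)-y^*\|+\|Z_t(v^*)-y^*\|\le C\delta\omega_t$.

(d) $\|u_t-v^*\|\le C\delta\big((t+1)\rho_1^t+\chi\big)$.

*Proof.* We first show that
$$\|\nabla F^t(w^*)\|+\|\nabla^2F^t(w^*)-H\|\le C\chi,$$
$$\|\nabla F^t(w^{U*})-\nabla F^t(w^*)-y^*\|+\|\delta_t\nabla F^t_R(w^{U*})-y^*\|+|\delta_t-\delta|\le C\delta\chi.$$
For GD, all five terms vanish.

For SGD, we use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Suppose a random matrix $X$ has at most $p$ rows and columns, $\|X\|\le J$ and $\mathbb E\|X\|^2\le V$. Then the mean of $b$ independent copies is within $C(\sqrt{V\lambda/b}+J\lambda/b)$ of $\mathbb EX$, except with probability $2pe^{-\lambda}$. We may take $(J,V)=(C,C)$ for the first two terms, $(C\delta,C\delta^2)$ for the third, and $(C,C\delta)$ for the last two. A union bound over $5T$ events gives the estimates.

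A gradient step on any average of the $F_i$ is a $\rho_1$-contraction. Hence $\|w_{t+1}-w^*\|\le\rho_1\|w_t-w^*\|+C\chi$, and so $\|w_t-w^*\|\le C\omega_t$. Integrating the Hessian along a segment gives (a). Part (b) is immediate.

For (c), replacing $w_t$ by $w^*$ changes $Y_t(v^*)$ by at most $c_0\|v^*\|\|w_t-w^*\|$. It changes $Z_t(v^*)$ by at most $2L\delta_t\|w_t-w^*\|$. The estimates above control what remains.

Finally, the map $u_t\mapsto u_{t+1}$ is a $\rho_1$-contraction. By (c), it moves $v^*$ by at most $C\delta\omega_t$. This gives (d). ∎

#### A.2.2 Main recursions

By Lemma 1(a) and Assumption 4,
$$\|I-\eta\hat B_k\|\le\rho_2:=1-\eta\mu/\kappa.\tag{7}$$

**Lemma 5 (The iterates stay close).** For every sufficiently small $\epsilon>0$, there are $\delta_0,k_1,C'$, depending on $m$ and $\epsilon$, with the following property. If $\delta,\chi\le\delta_0$, then $\|v_t\|\le C'\delta$ for all $t$. Moreover, for $k\ge k_1$ and $t\ge t_{k_1}$,
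$$\|B_k-\hat B_k\|\le\epsilon,\qquad\|v_t\|\le C\delta.$$

*Proof.* Lemma 4 gives $\|Z_t(v)\|\le C\delta(1+\|v\|)$. So (6) and Lemma 2 give
$$\|v_{t+1}\|\le\big(\|I-\eta B_k\|+C_m\delta\big)\|v_t\|+C\delta,\qquad\|B_k-\hat B_k\|\le C_m\max_{k-m<j\le k}\big(\omega_{t_j}+\|s_j\|\big).$$
Choose $k'\ge m$ so that $C_m\rho_1^{t_j}\le\epsilon/2$ for all $j>k'-m$. Since $\|B_k\|\le(m+1)L$, the first inequality gives $\|v_t\|\le C'\delta$ up to time $t_{k'}$, for some $C'$.

Suppose this bound holds up to a time $t\ge t_{k'}$. For small $\delta_0$, the second inequality gives $\|B_k-\hat B_k\|\le\epsilon$ in the current period. By (7),
$$\|v_{t+1}\|\le\tfrac12(1+\rho_2)\|v_t\|+C\delta.$$
Taking $C'\ge2C/(1-\rho_2)$ before choosing $\delta_0$ closes the induction. The same recursion gives $\|v_t\|\le4C\delta/(1-\rho_2)$ from some checkpoint $k_1$ on. ∎

Enlarge $k_1$ and decrease $\delta_0$ so that $k_1\ge j_0$ and $\delta+\omega_{t_{k_1}}\le\epsilon$.

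**Lemma 6 (Recursion between checkpoints).** For $k\ge k_1$,
$$e_{k+1}=\big(I-\phi(\hat B_k)H\big)e_k+\xi_k,\qquad\|\xi_k\|\le C\big(\epsilon\|e_k\|+\delta\omega_{t_k}\big).$$
Also, $\|v_t-v^*\|\le C(\|e_k\|+\delta\omega_{t_k})$ for $t_k\le t\le t_{k+1}$.

*Proof.* Put $d_t=v_t-s_k$. The secant equation $B_ks_k=Y_{t_k}(s_k)$ gives
$$B_kv_t-Z_t(v_t)=\big[Y_{t_k}(s_k)-Y_{t_k}(v^*)\big]+B_kd_t-\big[Z_t(v_t)-Z_t(v^*)\big]+\big[Y_{t_k}(v^*)-Z_t(v^*)\big].$$
By Lemmas 4 and 5,
$$d_{t+1}=d_t-\eta(He_k+\hat B_kd_t)+O\big(\epsilon\|e_k\|+\epsilon\|d_t\|+\delta\omega_{t_k}\big),\qquad d_{t_k}=0.$$
Over $T_0$ steps this gives $\|d_t\|\le C(\|e_k\|+\delta\omega_{t_k})$. Substituting this into the remainder and summing gives $d_{t_{k+1}}=-\phi(\hat B_k)He_k+\xi_k$. ∎

#### A.2.3 Proof of Theorems 1 and 4

Lemma 3 applies with $L'=L$. Since $\phi$ is nonincreasing on $[0,L]$, we have $L\phi(\sigma_k)\le\theta<2$. For a small constant $\epsilon$, Lemma 6 gives
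$$\|e_{k+1}\|_H\le(1-c)\|e_k\|_H+C\delta\omega_{t_k}\qquad(k\ge k_1).$$
Thus $\|e_k\|\le C_m\delta\rho^{t_k}+C\delta\chi$ for some $\rho\in(\rho_1,1)$. Lemma 6 extends this to $\|v_t-v^*\|$ between checkpoints, and Lemma 5 covers $t<t_{k_1}$. Since $w^I_t-w^U_t=v_t-u_t$, Lemma 4(d) finishes the proof. For SGD, note that $\delta\chi=\sqrt{\delta\lambda/b}$. ∎

#### A.2.4 Proof of the upper bounds in Theorem 2

Here $\chi=0$. Lemmas 4(d) and 5 give $\|w^I_t-w^U_t\|\le C\delta$ for $t\ge t_{k_1}$. It remains to prove the bound $C\delta\sqrt{p/m}$.

Since $(H-\hat B_k)s_k=0$, we have
$$He_{k+1}=He_k+\hat B_k(e_{k+1}-e_k)+(H-\hat B_k)s_{k+1}.$$
By Lemma 6, the first two terms sum to $(I-\eta\hat B_k)^{T_0}He_k+\hat B_k\xi_k$. Put $\pi_k=\|(H-\hat B_k)s_{k+1}\|$ for $k\ge k_1$, and $\pi_k=0$ otherwise. For a small constant $\epsilon$, (7) gives
$$\|He_{k+1}\|\le(1-c)\|He_k\|+\pi_k+C\delta\rho_1^{t_k}\qquad(k\ge k_1).$$
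Therefore
$$\|He_k\|\le\sum_{i\ge0}(1-c)^i\pi_{k-1-i}+o(1)$$
as $k\to\infty$, uniformly over instances.

By Lemmas 1(b) and 5, any $m$ consecutive values of $\pi_k$ have Euclidean norm at most $C\delta\sqrt p$. Minkowski's inequality now gives
$$\Big(\sum_{j=k}^{k+m-1}\|e_j\|^2\Big)^{1/2}\le C\delta\sqrt p+o(1).$$
Lemmas 6 and 4(d) turn this into $\mathrm{Err}_k\le C\delta\sqrt{p/m}+o(1)$. ∎

### A.3 Lower bounds

Assume now only that $\eta<2/(L+\mu)$ and $\theta>2$. Then $T_0\ge2$ and $\phi'(\mu)<0$. Put $\phi_0=\phi(\mu)$ and $\rho_0=1-\mu\phi_0\in(0,1)$.

We construct an instance with $q$ slightly unstable directions. Its error stays bounded, which forces a certain polynomial to be very small at $q$ points. Jensen's formula then shows that the accumulated error is at least $cq$.

We choose small constants $\epsilon,\gamma,\tau$ in this order, and assume $\delta\le\gamma$. The constants in Lemmas 7 and 8 do not depend on these choices.

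#### A.3.1 The instance

Let $\ell(\zeta)=(1-1/\zeta)/\phi_0$, and take $\zeta_1,\dots,\zeta_q\in[-1+\gamma,-1+2\gamma]$. For small $\gamma$,
$$2\mu<2/\phi_0<\ell(\zeta_i)\le L':=(2+4\gamma)/\phi_0\le L.$$
Write vectors of $\mathbb R^{1+q}$ as $x=(x^0,x^\perp)$. For $a\in\mathbb R^q$ with $\|a\|\le\gamma$, set
$$A=\operatorname{diag}\big(\mu,\ell(\zeta_1),\dots,\ell(\zeta_q)\big),\qquad\nu=(1,a),\qquad\nu_0=(1,0),\qquad h=\frac{c_2\delta}{2L}.$$
Take $w_0=c_2\nu_0/(4\mu)$ and
$$F_i(w)=\begin{cases}\frac12(w-h\nu)^\top A(w-h\nu),&i\notin R,\\[2pt]\frac\mu2\|w\|^2+\frac{1-\delta}{\delta}h\,\nu^\top Aw,&i\in R.\end{cases}$$
Assumptions 1–3 hold. If $p>q+1$, add coordinates of curvature $\mu$ that start, and remain, at zero.

Here $w^*=0$, $v^*=h\nu$, $H=(1-\delta)A+\delta\mu I$ and $B_k=\hat B_k$. Rescaling the pairs does not change $B_k$, so from now on we measure $u_t,v_t,s_k,e_k$ in units of $h$. Put $\tilde B_k=(B_k-\delta\mu I)/(1-\delta)$. Then (6) becomes
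$$u_{t+1}=u_t-\eta A(u_t-\nu),\qquad v_{t+1}=v_t-\eta(\tilde B_kv_t-A\nu).$$
We have $\tilde B_ks_k=As_k$. Hence $e_k=-(I-\eta A)^k\nu$ for $k\le j_0$, and
$$e_{k+1}=M_ke_k,\qquad M_k=I-\phi(\tilde B_k)A\qquad(k\ge j_0).\tag{8}$$
In the original units,
$$\|w^I_{t_k}-w^U_{t_k}\|\ge h\big(\|e_k\|-2\rho_1^{t_k}\big).\tag{9}$$

#### A.3.2 Main recursions

**Lemma 7 (Trapping).** If $k\ge j_0$ and $\|e_k\|_H\le\epsilon$, then
$$\|e_{k+1}\|_H\le\epsilon,\qquad|e_{k+1}^0-\rho_0e_k^0|\le C\|s_k^\perp\|\,\|e_k\|.$$

*Proof.* For small $\epsilon$ we have $\|e_k\|\le1/2$, so $s_k^0\ge1/2$. Also $\|s_k^\perp\|\le C\epsilon$. Since $\sigma_k$ is the Rayleigh quotient of $H$ at $s_k$,
$$c\|s_k^\perp\|^2\le\sigma_k-\mu\le C\|s_k^\perp\|^2.$$
Lemma 1(a) gives $\sigma_k+\|B_k\|\le(\mu+L)\sigma_k/\mu$, so Lemma 3 applies when $\epsilon$ is small. Moreover, $M_k=I-\phi(B_k)H+O(\delta)$. Using $\phi'(\mu)<0$ and $\delta\le\gamma$, we obtain
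$$\|M_k\|_H\le1+C\gamma-c\|s_k^\perp\|^2\le2.\tag{10}$$

From $(\tilde B_k-A)s_k=0$ we get $\|(\tilde B_k-\mu I)\nu_0\|\le C\|s_k^\perp\|$. As $\phi$ is a polynomial, both $M_k\nu_0$ and $M_k^\top\nu_0$ lie within $C\|s_k^\perp\|$ of $\rho_0\nu_0$. This proves the second claim.

If $\|(0,e_k^\perp)\|_H\le(1-\rho_0)\epsilon/4$, it also gives
$$\|e_{k+1}\|_H\le(\rho_0+C\epsilon)\epsilon+(1-\rho_0)\epsilon/2\le\epsilon.$$
Otherwise $\|s_k^\perp\|\ge c\epsilon-\gamma$. Then (10) gives $\|M_k\|_H\le1$, provided $\gamma$ is a small enough multiple of $\epsilon^2$. ∎

Let $D$ be the complex disc $|\zeta|\le1-\gamma/2$, with supremum norm $\|\cdot\|_D$. Put $E_k=\|e_k\|+\|a\|$.

**Lemma 8 (Error polynomials).** As long as $\|s_j\|\ge\eta\mu/2$ for all $j\ge1$, there are polynomials $f_k$, with $f_0=1$, such that
$$e_k^i=-a_i\zeta_i^{-k}f_k(\zeta_i)\qquad(1\le i\le q).\tag{11}$$
Writing $S_k=\max_{j\le k}\|f_j\|_D$, we have for $k\ge j_0$
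$$\|f_{k+1}-f_k\|_D\le C\gamma^{-1}E_kS_k,\qquad|f_{k+1}(0)-f_k(0)|\le CE_k|f_k(0)|.\tag{12}$$
Each $f_k$ is continuous in $a$ at $a=0$. For $a=0$, the $f_k$ do not depend on $m,q,\delta$ or the $\zeta_i$. They converge uniformly on $D$ to a function $f^\circ$ with $f^\circ(0)>0$.

*Proof.* Put $\tilde\sigma_k=(\sigma_k-\delta\mu)/(1-\delta)$ and $\vartheta_k=\phi_0-\phi(\tilde\sigma_k)$. Let $\phi[\sigma,\lambda]$ be the polynomial $(\phi(\lambda)-\phi(\sigma))/(\lambda-\sigma)$. Apply Lemma 1(c) to $x=\phi[\tilde\sigma_k,\tilde B_k]Ae_k$. Since $\tilde B_k-\tilde\sigma_kI=(B_k-\sigma_kI)/(1-\delta)$, this gives
$$\phi(\tilde B_k)Ae_k=(\phi_0-\vartheta_k)Ae_k+\sum_{j=1}^k(\alpha_{kj}A+\beta_{kj}I)s_j.$$
Here $|\vartheta_k|,|\alpha_{kj}|,|\beta_{kj}|\le CE_k$, and pairs that are not stored have zero coefficients.

Define $z_k(\ell)=(1-\eta\ell)^k$ for $k\le j_0$, and afterwards
$$z_{k+1}=(1-\phi_0\ell+\vartheta_k\ell)z_k+\sum_{j=1}^k(\alpha_{kj}\ell+\beta_{kj})(1-z_j).$$
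Then $\deg z_k\le k$. By (8), $e_k=-z_k(A)\nu$ and $s_k=\nu-z_k(A)\nu$. So $f_k(\zeta)=\zeta^kz_k(\ell(\zeta))$ is a polynomial satisfying (11). Its recursion is
$$f_{k+1}-f_k=\vartheta_k\frac{\zeta-1}{\phi_0}f_k+\sum_{j=1}^k\Big(\alpha_{kj}\frac{\zeta-1}{\phi_0}+\beta_{kj}\zeta\Big)\big(\zeta^k-\zeta^{k-j}f_j\big).$$
On $D$, we have $|\zeta^k-\zeta^{k-j}f_j|\le2(1-\gamma/2)^{k-j}S_k$. Summing gives the first bound in (12). At $\zeta=0$ the recursion reads
$$f_{k+1}(0)=\big(1+(\alpha_{kk}-\vartheta_k)/\phi_0\big)f_k(0),$$
which gives the second. The coefficients are rational in $a$, with denominators that do not vanish at $a=0$. This gives continuity.

For $a=0$, we have $B_k=\mu I$ and $e_k=-\rho_1^{t_k}\nu_0$. In the proof of Lemma 1(c) we then get $g_{k-1}=0$. So the only nonzero coefficients are
$$\alpha_{kk}=\frac{-\mu\phi'(\mu)\rho_1^{t_k}}{1-\rho_1^{t_k}}>0,\qquad\beta_{kk}=-\mu\alpha_{kk}.$$
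Since $\sum_kE_k<\infty$, (12) gives uniform convergence. Finally, $f^\circ(0)\ge f_{j_0}(0)=(\eta/\phi_0)^{j_0}$. ∎

From here on, constants may depend on $\epsilon$ and $\gamma$. The function $f^\circ$ is analytic inside $D$ and not identically zero. Fix $\zeta_*\in[-1+\gamma,-1+2\gamma]$ with $f^\circ(\zeta_*)\ne0$.

We delay the instability until a late checkpoint $K$ by taking
$$a_i=\tau|\zeta_i|^K/\sqrt q.$$

**Lemma 9 (Delayed onset).** For each small $\tau$ there is $K_1$ such that the following hold for all large $K$. We have $\|s_k\|\ge\eta\mu/2$ for all $k\ge1$, and $\|e_k\|_H\le\epsilon$ for all $k\ge K_1$. Moreover,
$$S_K\le C,\qquad\|f_K-f^\circ\|_D\le C\tau,\qquad|e_K^0|\le C\tau^2,$$
with $C$ independent of $\tau,q,m,\delta$.

*Proof.* Let $S^\circ$ be the supremum of $S_k$ in the run with $a=0$. Choose $K_1\ge j_0$ so that in that run
$$\|e_{K_1}\|_H<\min\{\epsilon,\tau^2\},\qquad\|f_{K_1}-f^\circ\|_D<\tau.$$
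As $K\to\infty$, we have $a\to0$. So for large $K$ these inequalities hold in the actual run. By the same continuity, $S_{K_1}\le S^\circ+1/2$, and $\|s_k\|\ge\eta\mu/2$ for $1\le k\le K_1$. Lemma 7 then gives $\|e_k\|_H\le\epsilon$, and hence $\|s_k\|\ge1/2$, for all $k\ge K_1$.

Consider $K_1\le k\le K$, and suppose inductively that $S_k\le S^\circ+1$. By (11),
$$\|e_k^\perp\|+\|a\|\le d_k:=C\tau(1-\gamma)^{K-k}.$$
For small $\tau$, Lemma 7 gives $|e^0_{k+1}|\le\frac12(1+\rho_0)|e_k^0|+Cd_k^2$. Summing from $K_1$ to the current index yields $\sum_j|e_j^0|\le C\tau^2$ and $\sum_jE_j\le C\tau$. By (12), $\|f_{k+1}-f_{K_1}\|_D\le C\tau$. This closes the induction when $C\tau\le1/2$, and the stated bounds follow. ∎

Fix $\tau$ so small that $|f_K(0)|\ge f^\circ(0)/2$ and $|f_K(\zeta_*)|\ge|f^\circ(\zeta_*)|/2$. Constants may now depend on $\tau$ as well.

#### A.3.3 Proof of the lower bounds in Theorem 2

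For $N\ge1$, put $f=f_{K+N}$ and $X=\sum_{k=K}^{K+N-1}E_k$. The constant in the second bound of (12) does not depend on $\epsilon$ or $\gamma$. We may therefore assume that $CE_k\le1/2$ there for all $k\ge K$. Iterating (12) gives
$$\|f\|_D\le Ce^{CX},\qquad\|f-f_K\|_D\le CXe^{CX},\qquad|f(0)|\ge ce^{-CX}.\tag{13}$$
Since $\|e_{K+N}\|\le1$, equation (11) gives
$$|f(\zeta_i)|\le\tau^{-1}\sqrt q\,(1-\gamma)^N.\tag{14}$$

*One unstable direction.* Take $q=1$ and $\zeta_1=\zeta_*$. For a sufficiently large constant $N$, (14) gives $|f(\zeta_*)-f_K(\zeta_*)|\ge c$. By (13), $X\ge c$. Since $a\to0$ as $K\to\infty$, some $k\in[K,K+N)$ has $\|e_k\|\ge c$. With (9), this proves the lower bound at a single step. It also gives
$$\limsup_k\,\sup\mathrm{Err}_k\ge c\delta/\sqrt m.\tag{15}$$

*Many unstable directions.* Take $q=\min\{p-1,m\}$ and $\zeta_i=-1+\gamma+\gamma i/q$. Let $P$ be the polynomial of degree less than $q$ that agrees with $f$ at these points. Lagrange's formula gives
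$$\|P\|_D\le\max_i|f(\zeta_i)|\sum_{i=1}^q\frac{(2q/\gamma)^{q-1}}{(i-1)!\,(q-i)!}\le\Big(\frac{4e}{\gamma}\Big)^q\max_i|f(\zeta_i)|.$$
By (14), there is an integer constant $C_1$ such that $N=C_1q$ gives $\|P\|_D\le(1-\gamma/2)^q$.

The polynomial $f-P$ vanishes at every $\zeta_i$. Jensen's formula on $D$ therefore gives
$$|f(0)-P(0)|\le\|f-P\|_D\prod_{i=1}^q\frac{|\zeta_i|}{1-\gamma/2}\le\|f-P\|_D\,(1-\gamma/2)^q.$$
Combining this with (13), we obtain
$$ce^{-CX}\le Ce^{CX}(1-\gamma/2)^q,\qquad\text{and so}\qquad X\ge cq-C.$$

If $q$ is below a suitable constant, (15) already proves the theorem. Otherwise $X\ge cq$. As $K\to\infty$ we have $N\|a\|\to0$, so the Cauchy–Schwarz inequality gives
$$\sum_{k=K}^{K+N-1}\|e_k\|^2\ge cq.$$
Since $N\le C_1m$, these checkpoints are covered by $C_1$ blocks of $m$ consecutive checkpoints, all starting at or after $K$. One block has sum at least $cq/C_1$. By (9), its first index $k$ satisfies $\mathrm{Err}_k\ge c\delta\sqrt{q/m}$. Finally, $q\ge\frac12\min\{p,m\}$, and $K$ is arbitrarily large. ∎

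#### A.3.4 Proof of Theorem 3

Take $q=1$ and $\zeta_1=\zeta_*$. We now let $\epsilon,\gamma,\tau$ depend on $m$, and take $K\ge K_1+m$.

For $k\ge K$, every stored difference has $s_j^0\ge1/2$. The matrix $B_k$ is a smooth function of the slopes $s_j^1/s_j^0$, and equals $\mu I$ when they vanish. Hence
$$\big\|M_k-\operatorname{diag}(\rho_0,1/\zeta_*)\big\|\le C_m\Big(|a|+\max_{k-m<j\le k}|e_j^1|\Big),\tag{16}$$
with $C_m$ independent of $\epsilon,\gamma,\tau$.

The right side is at most $C_m\epsilon$. Since $\rho_0<1$ and $1/\zeta_*\le-1-\gamma$, a small $\epsilon$ ensures that $M_k$ preserves the cone $|e^0|\le|e^1|$. It also ensures that $e^1_{k+1}/e^1_k\le-1/2$ for nonzero $e_k$ in this cone.

By (11) and Lemma 9, $|e_K^1|\ge\tau|f^\circ(\zeta_*)|/2$ and $|e_K^0|\le C\tau^2$. So for small $\tau$, the error lies in the cone for all $k\ge K$.

Choose $d>0$ with $d\le\tau|f^\circ(\zeta_*)|/2$ and $4C_md\le\gamma$. Take $K$ so large that $|a|\le2^{-m-1}d$. Whenever the last $m$ values of $|e_j^1|$ are all below $d$, (16) gives $|e^1_{k+1}|\ge|e^1_k|$. Thus, after any checkpoint with $|e^1_k|\ge d$, the sequence can shrink for at most $m$ steps before it next reaches $d$. Each step loses at most a factor two. Since $|e_K^1|\ge d$,
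$$|e_k^1|\ge2^{-m}d\qquad\text{for all }k\ge K.$$
By (9), this proves the first claim.

The coordinates $s_k^1=a+e_k^1$ alternate in sign and have modulus at least $2^{-m-1}d$. Also $s_k^0\ge1/2$ and $\|s_k\|\le2$. Therefore $|\det[s_k,s_{k+1}]|\ge2^{-m-1}d$ for $k\ge K$. For $m=2$ this gives strong independence, and $d$ does not depend on $\delta$. ∎
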